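# Joint Data Compression and Caching on Trees: No Approximation Scheme Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the compression and caching gain of Li, Zafari, Towsley, Leung and Swami can be approximated. Those authors give an NP-hardness argument and propose a $(1-1/e)$-approximation, which leaves open whether ratios arbitrarily close to $1$ are achievable. We show that they are not: for an absolute constant $\gamma>0$, it is NP-hard to approximate the gain within $1-\gamma$ on binary trees. This holds even if the algorithm may overspend the energy budget exponentially. The hard instances have identical reception, transmission and storage costs at all nodes. Their compression costs, request counts and link latencies span an exponential range, and cache capacities are enforced exactly. The constant $\gamma$ is small and we do not compute it. For the subproblem with prescribed compression ratios, we show that every ratio above $10/11$ is NP-hard to achieve.

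## 1 Introduction

A sensor or content network can shorten its response time by compressing data in transit and by caching data near the sink. Both actions consume energy, and they interact, since compressed data occupy less cache space. Li et al. [1] modeled this tradeoff on a tree and sought the largest latency reduction, or *gain*, within an energy budget. Their simulations report nearly optimal gains. This raises the question of whether the problem has a polynomial-time approximation scheme (PTAS).

There are reasons to expect one. Without compression the problem resembles multiple knapsack, which has a PTAS [5]. A tree also offers little room to encode a hard instance. The caches available to a data item form a path to the sink, the item can only shrink along that path, and the optimizer decides by how much.

We show that the interaction between compression and caching nevertheless rules out a PTAS. Our contributions are as follows.

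- We prove that the gain is NP-hard to approximate within an absolute constant $1-\gamma$ (Theorem 2). The tree is a path with pendant leaves, and the algorithm may spend $2^{|V|}$ times the energy budget, where $|V|$ is the number of nodes. The proof needs exact cache capacities and parameters that vary exponentially across nodes.
- Under the Exponential Time Hypothesis (ETH), we exclude the same ratio on binary trees of polylogarithmic depth, with parameters of polylogarithmic bit length (Corollary 7).
- When the compression ratios are part of the input, we prove that no ratio above $10/11$ is achievable unless P = NP (Theorem 1).

The main idea is that compression can direct an item to one particular cache. We choose volumes, request counts and compression costs so that squeezing an item meant for cache $j'$ into cache $j$ costs energy proportional to $\Lambda^{j-j'}+\Lambda^{j'-j}$, for a large $\Lambda$. Only $j=j'$ is affordable. This device preserves the order of the items, so we apply it to formulas whose variable–clause incidences form a constant number of order-preserving matchings.

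Section 2 reviews related work. Section 3 gives the model and states the two theorems, Section 4 contains the main reduction, and Section 5 concludes. The Appendix constructs the formulas.

## 2 Related Work

Cache placement with equal-size items is NP-hard and admits $(1-1/e)$-approximations [3, 4]. With unequal sizes it is close to the generalized assignment problem, which is APX-hard [5] and NP-hard to approximate beyond $10/11$ [6]. Theorem 1 embeds the gadget of Chakrabarty and Goel [6] in a tree. That embedding prescribes every stored size, so it does not apply to the joint problem.

In makespan scheduling, tree-shaped assignment restrictions admit a PTAS [7], whereas processing-time matrices of low rank already give inapproximability [8, 9]. Our geometric scales are in the spirit of [8]. Encoding admissible sets by number sums and filler items is a classical technique, used for approximation hardness by Woeginger [10].

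The closest works are [1] and its companion [2]. The latter proves NP-hardness of an energy minimization variant by reduction from knapsack. Both address the hardness of exact optimization only. We know of no earlier result that excludes a PTAS for the joint problem.

Our auxiliary Proposition 3 combines PCPs of proximity [12, 13], expander-based degree reduction [14], the monotone expanders of Bourgain and Yehudayoff [15], and lexicographic products as used by Dvir and Wigderson [16]. We prove it in full because we know of no published source. Bonnet, Dumas and Duron [17] obtain ETH-based inapproximability of independent set on a related restricted class, graphs of bounded twin-width, by a different method.

## 3 Model

We use the model of [1], indexed by nodes instead of depths. The network is a tree with node set $V$, rooted at the sink. Each leaf $k$ generates an item of volume $y_k>0$ that is requested $R_k\ge1$ times. Node $v$ has cache capacity $S_v\geq 0$, and the link from $v$ to its parent has latency $l_v\ge 0$.

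### 3.1 Compression and Caching Costs

Let $\mathcal H^k$ be the path from leaf $k$ to the sink. For each $v\in\mathcal H^k$, a solution chooses a compression ratio $\delta_{k,v}\in(0,1]$ and a caching decision $b_{k,v}\in\{0,1\}$. Write $x^-_{k,v}$ for the volume of item $k$ entering $v$, with $x^-_{k,k}=y_k$. The volume leaving $v$, or stored there, is $x_{k,v}=\delta_{k,v}x^-_{k,v}$.

The energy that [1] constrains is

$$
E=\sum_k\sum_{v\in\mathcal H^k}\Big[R_kx^-_{k,v}f_v(\delta_{k,v})+b_{k,v}x_{k,v}\big(w_{ca}T+(R_k-1)\varepsilon_{kT}\big)\Big],
\tag{1}
$$

where $f_v(\delta)=\varepsilon_{vR}+\varepsilon_{vT}\delta+\varepsilon_{vC}(1/\delta-1)$. The three coefficients are the per-bit costs of reception, transmission and compression, and $w_{ca}T$ is the per-bit storage cost. Expression (1), denoted $\tilde E^{\rm total}$ in [1], charges every request along the whole path. Our results concern this expression.

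### 3.2 Latency Performance

An item incurs no latency on a link if it is cached above that link. The gain, relative to a network with neither compression nor caching, is

$$
G=\sum_k\ \sum_{v\in\mathcal H^k\setminus\{\text{sink}\}}R_kl_v\Big(y_k-x_{k,v}\prod_{u\text{ strictly above }v}(1-b_{k,u})\Big).
\tag{2}
$$

### 3.3 Optimization

The problem is

$$
\max\ G\quad\text{s.t.}\quad E\le W,\qquad \sum_k b_{k,v}x_{k,v}\le S_v\ \ \forall v,\qquad \sum_v b_{k,v}\le1\ \ \forall k.
\tag{3}
$$

We call the last two families the *cache constraints*. All input numbers are rationals written in binary.

**Remark 1.** Our results neither use nor confirm the $(1-1/e)$ guarantee of [1]. Its proof compares a rounded solution with the relaxation $b_{k,v}\in[0,1]$, and that comparison can fail. Take one leaf with $y=2$ and $R=l=1$, below a sink of capacity $1$. Let all compression costs be $1$, all other costs be $0$, and $W=0$. No compression is affordable, so the optimal gain is $0$, while caching half of the item gives relaxed gain $1$.

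### 3.4 Complexity Analysis

#### 3.4.1 Given Compression Ratios

**Theorem 1.** *If the compression ratios are part of the input, then for every $\epsilon>0$ it is NP-hard to approximate (3) within $10/11+\epsilon$.*

*Proof.* Consider $m$ linear equations over $\mathbb F_2$, each in three distinct variables. For every $\epsilon'>0$, it is NP-hard to distinguish whether the maximum number $m^*$ of simultaneously satisfiable equations is at least $(1-\epsilon')m$ or at most $(1/2+\epsilon')m$ [18]. Let $d_\xi\geq1$ count the equations containing variable $\xi$.

Following [6], create caches $(\xi,0)$ and $(\xi,1)$ for each $\xi$, and two kinds of items.

- Each variable $\xi$ has a *switch* of weight $d_\xi/2$. Its relative size is $1$ at both caches of $\xi$.
- Each equation has an item of weight $1$ for each of its four satisfying assignments $\alpha$. Its relative size is $1/(2d_\xi)$ at each of the three caches $(\xi,\alpha(\xi))$.

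Every other relative size is $2$. Denote the relative sizes by $a_{k,v}\in[1/(2m),2]$.

Arrange the caches on a path $v=1,2,\dots$ toward the sink, with $S_v=(4m)^{-v}$ and links of latency $0$. Attach every item to cache $1$ as a leaf with capacity $0$, $y_k=R_k=\delta_{k,k}=1$, and link latency equal to its weight. Prescribe $x_{k,v}=a_{k,v}S_v$. These volumes never increase along the path, so they define valid ratios. Choose $W$ large enough to be irrelevant. The gain is then the total weight of the cached items.

Call a cache *open* if it holds no switch. An open cache can hold all $2d_\xi$ equation items that fit there individually. Suppose the switch of $\xi$ is uncached. Every variable has an open cache, so each equation containing $\xi$ has at most one item that fits no open cache of its other two variables. Hence one cache of $\xi$ can be given to the switch at a loss of at most $d_\xi/2$.

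We may therefore assume that each variable has exactly one open cache, which defines an assignment. A satisfied equation has four cacheable items and a violated one has three. The optimum is thus $3m/2+3m+m^*$, which is at least $(11/2-\epsilon')m$ or at most $(5+\epsilon')m$. ∎

#### 3.4.2 Joint Optimization

A *binary caterpillar* is a rooted tree in which every node has at most two children and the non-leaf nodes form a path.

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. Fix any nonnegative rationals $\varepsilon_R,\varepsilon_T,w_{ca},T$, shared by all nodes. Given an instance of (3) on a binary caterpillar and a number $G^*>0$, it is NP-hard to distinguish the following cases.*

1. *Some feasible solution has $G\ge G^*$.*
2. *Every solution that obeys the cache constraints and has $E\le2^{|V|}W$ has $G<(1-\gamma)G^*$.*

*In particular, (3) has no PTAS unless P = NP.*

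## 4 Hardness of Approximation

### 4.1 Monotone Formulas

Consider a CNF formula with variables $1,\dots,n$ and nonempty clauses $1,\dots,m$. We assume that every variable occurs and that no clause repeats a variable. An *occurrence* is a pair $(i,j)$ such that variable $i$ appears in clause $j$.

**Definition 1.** The formula is *$D$-monotone* if its occurrences are given colors from $\{1,\dots,D\}$ so that any two distinct occurrences $(i,j),(i',j')$ of the same color satisfy $(i-i')(j-j')>0$.

In such a formula, each variable and each clause has at most one occurrence of each color.

**Proposition 3.** *There are constants $D$ and $\eta>0$ and a polynomial-time map from 3SAT instances to $D$-monotone formulas with the following property. Satisfiable instances map to satisfiable formulas. Unsatisfiable instances map to formulas in which every assignment falsifies at least $\eta m$ clauses.*

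The proof is in the Appendix. For the rest of this section, fix such a formula $\Phi$ and an integer $\rho\ge1$, the permitted factor of energy overspending. Put $N=n+m$, so that $N\le(D+1)m$.

### 4.2 Construction of the Network

**Weights.** Define the constants

$$
c_\tau=2\big((D+1)^D+(D+1)^{\tau-1}\big)\quad(1\le\tau\le D),\qquad C=1+2\sum_{\tau=1}^D c_\tau .
$$

A multiset of colors with the same total $c$-weight as a *set* $X$ of colors must equal $X$. Indeed, $X$ weighs less than $2(|X|+1)(D+1)^D$, so the multiset has at most $|X|\le D$ elements. Its multiplicities are then the low base-$(D+1)$ digits of half the total weight.

**Scales.** Put

$$
\Lambda=\rho(4m+1)+D+2,\qquad H=\Lambda^{2m+2},\qquad Q=(C+2)(N+1)H.
$$

**Caches.** There are caches $t=1,\dots,N$, with capacities $S_t=CQ-tH$. Variable $i$ owns cache $n+1-i$, and clause $j$ owns cache $n+j$.

**Occurrence items.** Each occurrence $k=(i,j)$ of color $\tau$ is an item whose *home* is the cache of variable $i$. Its weight, volume and request count are

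$$
w_k=c_\tau,\qquad y_k=c_\tau Q+\Lambda^{2j},\qquad R_k=\Lambda^{m-j}.
$$

**Patterns.** Each cache $t$ has a list of *patterns*. A pattern is a set of occurrence items $k$ with target volumes $s_{k,t}$.

- The cache of variable $i$ has a pattern $P_{i,\sigma}$ for each $\sigma\in\{0,1\}$. It consists of the occurrences of $i$ whose literals are false when $i$ takes the value $\sigma$, and it may be empty. The targets are $s_{k,t}=y_k$.
- The cache of clause $j$ has a pattern $\{k\}$ for each occurrence $k$ in that clause. The target is $s_{k,t}=w_kQ-\Lambda^{2j}$.

The items of a pattern have distinct colors.

**Fillers.** Each pattern $P$ of cache $t$ has a *filler* item $F$ with home $t$ and

$$
w_F=C-\sum_{k\in P}w_k,\qquad y_F=S_t-\sum_{k\in P}s_{k,t},\qquad R_F=H.
$$

Thus $w_F>C/2$ and

$$
y_F\ge w_FQ-tH-D\Lambda^{2m}.
\tag{4}
$$

It follows that every item, of either kind, satisfies

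$$
y_k\ge w_k\big(Q-(N+1)H\big)\ge w_k.
\tag{5}
$$

**Tree.** Place caches $1,\dots,N$ in this order on a path, called the *spine*, with cache $N$ as the sink. For each item with home $t$, insert a relay node on the spine between caches $t-1$ and $t$, or below cache $1$ if $t=1$. Attach the item's leaf to this relay. Leaves and relays have capacity $0$.

The result is a binary caterpillar that does not depend on $\rho$. An item with home $t$ can be stored only at the caches $t'\ge t$.

**Latencies.** The link of leaf $k$ has latency $w_k/(R_ky_k)$. Every spine link has latency $1/(4|V|\sum_kR_ky_k)$. The spine links together contribute between $0$ and $1/4$ to (2).

**Energy.** Let

$$
U=1+\Big\lceil\sum_kR_ky_k\big(|V|(\varepsilon_R+\varepsilon_T)+w_{ca}T+\varepsilon_T\big)\Big\rceil .
$$

In any solution obeying the cache constraints, the terms of (1) other than compression total at most $U$. Set $\varepsilon_{vC}=Ue_v$, where

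$$
e_v=\begin{cases}\Lambda^{m-j}&\text{if $v$ is the cache of clause }j,\\ H&\text{otherwise.}\end{cases}
$$

Finally, set $W=(4m+1)\Lambda^{2m}U$ and $G^*=CN$.

The construction takes time polynomial in the size of $\Phi$ and in $\log\rho$. Doing no compression and no caching is always feasible.

Write $\Delta_{k,v}=x^-_{k,v}-x_{k,v}$ for the volume removed from item $k$ at node $v$. The energy spent on this removal is exactly

$$
UR_ke_v\Delta_{k,v}/\delta_{k,v}.
\tag{6}
$$

By (2), the link of leaf $k$ contributes $w_k$ to the gain if item $k$ is cached, and $w_k\Delta_{k,k}/y_k$ otherwise.

### 4.3 Satisfiable Formulas

**Lemma 4.** *If $\Phi$ is satisfiable, some feasible solution has $G\ge CN$.*

*Proof.* Let $(\sigma_i)$ be a satisfying assignment. In the cache of variable $i$, store $P_{i,\sigma_i}$ and its filler without compression.

For each clause $j$, choose an occurrence $k$ whose literal is true. This item has not been stored yet. Compress it to its target at the cache of clause $j$, and store it there with the filler of $\{k\}$. Perform no other compression.

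Every cache is filled exactly and holds weight $C$, so $G\ge CN$. The compression for clause $j$ removes volume $2\Lambda^{2j}$ with a ratio of at least $1/2$. By (6), it costs at most

$$
2U\cdot\Lambda^{2m-2j}\cdot2\Lambda^{2j}=4U\Lambda^{2m}.
$$

Hence $E\le4mU\Lambda^{2m}+U\le W$. ∎

### 4.4 Unsatisfiable Formulas

Fix any solution that obeys the cache constraints and has $E\le\rho W$. By (6) and the choice of $\Lambda$,

$$
\sum_{k,v}R_ke_v\Delta_{k,v}<\Lambda^{2m+1}.
\tag{7}
$$

All $R_k$ and $e_v$ are at least $1$. Moreover, $R_ke_v\ge H$ whenever $k$ is a filler or $v$ is not a clause cache. Therefore:

- **(A)** The total volume removed is less than $\Lambda^{2m+1}$.
- **(B)** The total volume removed from fillers, or at nodes other than clause caches, is less than $1/\Lambda\le1/4$.

Let $w(t)$ be the total weight stored in cache $t$. By (5) and (B), uncached items earn at most $1/4$ on their leaf links. Including the spine links, we obtain

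$$
G\le\sum_{t=1}^Nw(t)+\frac12.
\tag{8}
$$

**Lemma 5.** *Every cache has $w(t)\le C$. If $w(t)=C$, then cache $t$ stores exactly one of its own patterns together with that pattern's filler.*

*Proof.* If $w(t)\ge C+1$, then by (5) and (A) the stored volume is at least

$$
(C+1)\big(Q-(N+1)H\big)-H=CQ+NH>S_t,
$$

which is impossible. Now suppose that $w(t)=C$.

*Step 1: the colors are correct.* Occurrence items have even weight and $C$ is odd, so the cache holds a filler. It holds only one, since fillers weigh more than $C/2$. Let this filler belong to pattern $P$ of cache $t'\le t$. The remaining stored items have the same total weight as $P$. By the property of the $c_\tau$, they consist of exactly one item of each color in $P$.

*Step 2: the filler is at home.* Every occurrence item has $y_k\ge w_kQ$. If $t'<t$, then by (4) and (A) the stored volume is at least

$$
CQ-t'H-D\Lambda^{2m}-\Lambda^{2m+1}\ \ge\ S_t+\Lambda^{2m}(\Lambda^2-\Lambda-D)\ >\ S_t.
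$$

Hence $t'=t$.

*Step 3: variable caches.* Suppose $t$ belongs to variable $i$. Let $(i,j)\in P$, and let $(i',j')$ be the stored item of the same color. Its home is at most $t$, so $i'\ge i$. If the two items differ, monotonicity gives $j'>j$, so the stored item has an original volume larger by at least $1$.

The items of $P$ and their filler have total volume exactly $S_t$. Any substitution would therefore require removing volume at least $1$ at or below $t$. No clause cache lies there, so this contradicts (B).

*Step 4: clause caches.* Suppose $t$ belongs to clause $j$, and let $P=\{k\}$. Let $k'=(i',j')$ be the stored item with the color of $k$. By (B), the filler has lost less than $1/4$, so $x_{k',t}\le s_{k,t}+1/4$. The volume removed from $k'$ at or below $t$ is therefore at least

$$
\Lambda^{2j'}+\Lambda^{2j}-\tfrac14\ \ge\ \Lambda^{2\max(j,j')}.
$$

Every node at or below $t$ has $e_v\ge\Lambda^{m-j}$. Thus item $k'$ contributes at least

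$$
\Lambda^{m-j'}\cdot\Lambda^{m-j}\cdot\Lambda^{2\max(j,j')}=\Lambda^{2m+|j-j'|}
$$

to the left side of (7). This forces $j'=j$. Clause $j$ has only one occurrence of this color, so $k'=k$. ∎

**Lemma 6.** *If every assignment falsifies at least $\eta m$ clauses of $\Phi$, then $G<(1-\gamma)CN$, where $\gamma=\eta/(3CD(D+1))$.*

*Proof.* Call cache $t$ *full* if $w(t)=C$, and let $Z$ be the number of caches that are not full. If the cache of variable $i$ is full, it stores the filler and the items of some $P_{i,\sigma}$, and we assign $i$ the value $\sigma$. Assign the other variables arbitrarily.

Suppose the cache of clause $j$ is full, so that it stores an occurrence $(i,j)$. Suppose also that the cache of variable $i$ is full. An item is cached at most once, so $(i,j)\notin P_{i,\sigma}$. Its literal is therefore true, and clause $j$ is satisfied.

Each cache that is not full thus accounts for at most $D$ falsified clauses. Hence

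$$
Z\ge\frac{\eta m}{D}\ge\frac{\eta N}{D(D+1)},
$$

and in particular $Z\ge1$. Weights are integers, so (8) and Lemma 5 give

$$
G\le CN-Z+\tfrac12\le CN-Z/2<(1-\gamma)CN. \qquad ∎
$$

*Proof of Theorem 2.* Apply Proposition 3 and then the construction with $\rho=2^{|V|}$. This choice is legitimate because the tree does not depend on $\rho$ and $\log\rho$ is polynomial. Lemmas 4 and 6 give the two cases. ∎

### 4.5 Shallow Trees

ETH asserts that 3SAT on $n_0$ variables cannot be solved in time $2^{cn_0}$ for some constant $c>0$ [19].

**Corollary 7.** *Assume ETH. No polynomial-time algorithm approximates (3) within $1-\gamma$ on binary trees whose depth and parameter bit lengths are at most $(\log|V|)^{c_1}$, for some absolute constant $c_1$.*

*Proof.* Take a 3SAT instance with $n_0$ variables and $O(n_0^3)$ clauses, and apply the reduction with $\rho=1$. The sink has one child. Give it a second child that roots a complete binary tree of depth $\lceil\sqrt{n_0}\rceil$.

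The new nodes have capacity $0$, link latency $0$ and $e_v=H$. The new leaves have $y_k=R_k=1$. Recompute $U$, and with it $W$ and the $\varepsilon_{vC}$, for the enlarged tree.

Lemma 4 still holds, with the new items left uncompressed and uncached. The new items earn no gain, and discarding them preserves (7) and the cache constraints. Hence Lemma 6 also holds.

Now $|V|=2^{\Theta(\sqrt{n_0})}$, while the depth and the bit lengths are polynomial in $n_0$. A polynomial-time approximation would decide 3SAT in time $2^{O(\sqrt{n_0})}$. ∎

## 5 Conclusion

Unless P = NP, the achievable approximation ratio for the compression and caching gain is bounded away from $1$ on binary trees, even with exponentially more energy. With prescribed compression ratios it is at most $10/11$.

The first bound relies on exact cache capacities and on widely varying compression costs, request counts and latencies. It says nothing about homogeneous networks, and it does not show that $1-1/e$ is optimal. We do not determine the exact threshold for the joint problem.

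## Appendix: Proof of Proposition 3

Symbols introduced here are local to the Appendix. We use three published results.

**Fact 1 (PCP theorem [11]).** There are a constant $\eta_0>0$ and a polynomial-time map from 3SAT instances to 3CNF formulas $\varphi$ with the following property. Satisfiability is preserved, and for an unsatisfiable instance every assignment falsifies at least an $\eta_0$ fraction of the clauses of $\varphi$.

**Fact 2 (PCPs of proximity [12, 13]).** There are a constant $q$ and a polynomial-time algorithm that maps a Boolean circuit $\Gamma$ to a list of tests, indexed by strings of $O(\log|\Gamma|)$ bits. Each test is a predicate on $q$ bits of an input $w$ and a proof $\pi$ of polynomial length. If $\Gamma$ accepts $w$, some $\pi$ passes all tests. If $w$ differs from every accepted input in at least a $1/24$ fraction of its positions, every $\pi$ fails at least half of the tests.

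**Fact 3 (monotone expanders [15]).** There are constants $d$ and $\kappa>0$ such that, for every $M$, one can construct in time polynomial in $M$ strictly increasing partial maps $\psi_1,\dots,\psi_d$ on $\{1,\dots,M\}$ with the following property. Every set $B$ with $|B|\le M/2$ has at least $\kappa|B|$ pairs $(\psi_u,\iota)$ with $\iota\in B$ and $\psi_u(\iota)$ defined and outside $B$.

Fact 3 is the edge form of the vertex expansion in [15]. For bounded $M$, the maps $\iota\mapsto\iota\pm1$ suffice. We delete fixed points from the domains of the maps.

The plan is to encode an assignment in arrays that can be tested from any origin by the same tests. Moving the origin is a translation, and translations preserve lexicographic order.

### A.1 Two Encodings

Let $\varphi$ come from Fact 1. Let $s$ bound its numbers of variables and clauses, and assume that $s$ exceeds a suitable constant. Put

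$$
\ell=\lceil\log_2s\rceil,\qquad a=\lceil\ell/\log_2\ell\rceil,\qquad g=a\ell,
$$

and choose a prime $p$ with $2g<p<4g$. Since $\ell^a\ge s$, we may identify the variables with distinct points $h\in\{0,\dots,\ell-1\}^a\subseteq\mathbb F_p^a$.

**Outer encoding.** Interpolate a Boolean assignment $\alpha$ by a polynomial of degree less than $\ell$ in each coordinate, and homogenize it to degree $g$. This gives a homogeneous polynomial $F$ on $\mathbb F_p^{a+1}$ with $F(1,h)=\alpha(h)$. Consequently, for every $z'\in\mathbb F_p^{a+1}$,

$$
t\mapsto F\big(z'+t(1,h)\big)\ \text{ has degree at most $g$, and its $t^g$-coefficient is }\alpha(h).
\tag{9}
$$

Let $\operatorname{Enc}:\mathbb F_p\to\{0,1\}^L$, with $L\le2p$, be the Hadamard encoding of binary representations. It has relative distance $1/2$. A *codeword* is a string $(\operatorname{Enc}f(t))_{t\in\mathbb F_p}$ with $\deg f\le g$, and its *value* is the $t^g$-coefficient of $f$. Since $p>2g$, distinct codewords differ in more than a quarter of their positions.

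For a clause $e$ of $\varphi$, let the circuit $\Gamma_e$ take three words as input. It accepts if all three are codewords with values in $\{0,1\}$ and these values satisfy $e$. Its size is polynomial in $p$.

Apply Fact 2 to each $\Gamma_e$, padding the index strings so that the tests of all clauses have a common index set. For an absolute constant $c_0$, both $L$ and all proof lengths are at most $\ell^{c_0}$.

**Inner encoding.** Put $a'=\lceil\sqrt\ell\rceil$ and $g'=2c_0+1$. For large $s$ we have $\binom{a'}{g'}\ge\ell^{c_0}$. We index the bits of a string $w$, padded with zeros, by the $g'$-subsets $J$ of $\{1,\dots,a'\}$. For $u\in\mathbb Z^{a'}$, define

$$
P_w(u)=\sum_Jw_J\prod_{i\in J}u_i\bmod2 .
$$

Differencing once in each coordinate of $J$ sends the monomial of $J$ to $1$ and every other monomial to $0$. This is Reed's decoding rule. Writing $\mathbf 1_{J'}$ for the indicator vector of $J'$, we get, for every $u$,

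$$
\sum_{J'\subseteq J}P_w(u+\mathbf 1_{J'})\equiv w_J\pmod2 .
\tag{10}
$$

### A.2 Tests That Work from Every Origin

Let $\nu=a+1+a'$, and write points of $\mathbb Z^\nu$ as $z=(z',z'')\in\mathbb Z^{a+1}\times\mathbb Z^{a'}$. For an array $A:\mathbb Z^\nu\to\{0,1\}$, let $\operatorname{str}(A,z)$ be the string whose bit $J$ is

$$
\sum_{J'\subseteq J}A(z',z''+\mathbf 1_{J'})\bmod2 .
$$

Consider one array $A_0$ and one array $A_e$ for each clause $e$. For a variable $h$, let $\operatorname{word}_h(z)$ be the concatenation, over $t\in\mathbb F_p$, of the first $L$ bits of

$$
\operatorname{str}\big(A_0,(z'+\langle t(1,h)\rangle,z'')\big).
$$

Here $\langle\cdot\rangle$ denotes the representative in $\{0,\dots,p-1\}^{a+1}$.

*Test $(e,r)$ at $z$* is test $r$ of $\Gamma_e$. Its input consists of the words $\operatorname{word}_h(z)$ for the three variables of $e$, and its proof is read from $\operatorname{str}(A_e,z)$. It is a predicate on the entries of $A_0$ and $A_e$ at the positions

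$$
z+o_{e,r,1},\ \dots,\ z+o_{e,r,q'},\qquad q'=q2^{g'}.
$$

The offsets lie in $\{0,\dots,p-1\}^\nu$ and do not depend on $z$. The number $q'$ is an absolute constant.

**Lemma 8.** *If $\varphi$ is satisfiable, some arrays pass every test at every $z$. Otherwise, for all arrays and every $z$, at least an $\eta_0/2$ fraction of the tests $(e,r)$ fail at $z$.*

*Proof.* Let $F$ encode a satisfying assignment, and set

$$
A_0(z',z'')=P_{\operatorname{Enc}F(z'\bmod p)}(z'').
$$

By (9) and (10), $\operatorname{word}_h(z)$ is a codeword of value $\alpha(h)$ that does not depend on $z''$. For each $e$ and $z'$, choose a proof $\pi$ that passes all tests of $\Gamma_e$ on these words, and set $A_e(z',z'')=P_\pi(z'')$. By (10), every test passes at every $z$.

Conversely, fix the arrays and $z$. Assign to $h$ the value of a codeword nearest to $\operatorname{word}_h(z)$, or $0$ if that value is not Boolean. Suppose the input of $\Gamma_e$ is at relative distance less than $1/24$ from an accepted triple. Then each of its words is at relative distance less than $1/8$ from the corresponding codeword, which is therefore its unique nearest codeword. So the assignment satisfies $e$.

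At least an $\eta_0$ fraction of the clauses are falsified. By Fact 2, each of them fails at least half of its tests. ∎

### A.3 The Monotone Formula

Define the boxes

$$
\Omega_0=\{0,\dots,p\nu-1\}^\nu,\qquad \Omega=\{0,\dots,p\nu+p-1\}^\nu.
$$

Adding an offset to a point of $\Omega_0$ gives a point of $\Omega$. We have $|\Omega|=(1+1/\nu)^\nu|\Omega_0|<3|\Omega_0|$. Also $|\Omega|=\ell^{O(\ell/\log\ell)}=s^{O(1)}$.

Let $I'$ be the set of pairs $(r,j)$, where $r$ indexes a test and $1\le j\le q'$. Let $I$ be the set of triples $(e,r,j)$. All tuples are ordered lexicographically.

Introduce Boolean variables $X_\beta(\iota,z)$ for $\beta\in\{0,1\}$, $\iota\in I$ and $z\in\Omega$, ordered by $(\beta,\iota,z)$. Impose the following $2d+1$ families of constraints.

1. **One test family.** For each $(e,r,z)$ with $z\in\Omega_0$, impose test $(e,r)$ at $z$. It reads $X_0((e,r,j),z+o_{e,r,j})$ in place of $A_0(z+o_{e,r,j})$, and $X_1((e,r,j),z+o_{e,r,j})$ in place of $A_e(z+o_{e,r,j})$. We regard all these $2q'$ variables as its arguments.
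2. **One family for each expander map $\psi$ on $I$.** For each $(\iota,z)$ with $\iota\in\operatorname{dom}\psi$ and $z\in\Omega$, impose $X_0(\iota,z)=X_0(\psi(\iota),z)$.
3. **One family for each expander map $\psi$ on $I'$.** For each $(e,\iota',z)$ with $\iota'\in\operatorname{dom}\psi$ and $z\in\Omega$, impose $X_1((e,\iota'),z)=X_1((e,\psi(\iota')),z)$.

There are at most $3(2d+1)|I||\Omega_0|$ constraints, and the arguments of each are distinct variables.

**Monotonicity.** Order each family by the index tuples above. Within a family, the variable in any fixed argument position is a strictly increasing function of the constraint. For the equality families, this holds because $\psi$ is strictly increasing.

For the test family, fix $\beta$ and $j$ and compare two constraints. If their pairs $(e,r)$ differ, the variables are ordered as those pairs are. If the pairs agree, both origins are translated by the same offset, which preserves their order.

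**Completeness.** If $\varphi$ is satisfiable, take the arrays of Lemma 8. Setting $X_0(\iota,z)=A_0(z)$ and $X_1((e,\iota'),z)=A_e(z)$ satisfies every constraint.

**Soundness.** Suppose $\varphi$ is unsatisfiable and an assignment violates $Y$ constraints. For $z\in\Omega$, let $A_0(z)$ be a majority value of $X_0(\iota,z)$ over $\iota\in I$. Let $A_e(z)$ be a majority value of $X_1((e,\iota'),z)$ over $\iota'\in I'$. Extend the arrays by zero outside $\Omega$.

Applying Fact 3 to each minority set shows that at most $Y/\kappa$ variables disagree with their array entries. Each variable is an argument of at most one test constraint. Hence the arrays fail at most $Y+Y/\kappa$ of the $|I||\Omega_0|/q'$ tests with origin in $\Omega_0$. Lemma 8 now gives

$$
Y\ge\frac{\eta_0}{2q'(1+1/\kappa)}\,|I||\Omega_0|,
$$

which is a positive constant fraction of all constraints.

**Conversion to clauses.** Replace each constraint by one clause for each tuple of argument values that it rejects, and delete unused variables. This multiplies the number of constraints by at most $2^{2q'}$, and each violated constraint yields a falsified clause. A constant gap $\eta>0$ therefore remains.

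Order the clauses by family, then by rejected tuple, then by constraint index. Color each occurrence by its family, rejected tuple and argument position. By the monotonicity shown above, the formula is $D$-monotone with $D=(2d+1)\cdot2^{2q'}\cdot2q'$. Every step takes polynomial time, which proves Proposition 3. ∎
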